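# Minimal Compatible Subspace Decompositions for Non-Polyhedral Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Truncated Nonsmooth Newton Multigrid (TNNMG) method needs a subspace decomposition that is compatible with the nonsmooth term of the functional. This paper determines how small such a decomposition can be when that term is neither separable nor polyhedral. Let the term be a convex semialgebraic function on $\mathbb R^n$ with at most $p$ independent nonsmooth directions at each point, and let $1\le p<r<n$. Then almost every choice of $\lceil 2(n-p)/(r-p)\rceil$ subspaces of dimension $r$ gives global convergence for all coercive functionals with a strictly convex smooth part. We prove a nearly matching lower bound by topological methods. For one fixed constraint set, at most one subspace can be saved if $r-p$ is even, and at most $O(1+\log n/(r-p))$ otherwise. We also determine, up to an absolute factor, the size of decompositions that work for all such terms at once. An example shows that compatibility alone does not imply convergence.

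## 1. Introduction

We study successive subspace minimization for convex functionals

$$\mathcal J=\mathcal J_0+\varphi:\mathbb R^n\to\mathbb R\cup\{\infty\},$$

with a smooth part $\mathcal J_0$ and a nonsmooth part $\varphi$. Given a decomposition $\mathbb R^n=V_1+\dots+V_m$, a point $u\in\operatorname{dom}\mathcal J$ is *stationary* if it minimizes $\mathcal J$ on each $u+V_k$. Gräser and Sander [9] call the decomposition *compatible* with $\mathcal J$ if all stationary points are minimizers. They prove global convergence of the TNNMG method for compatible decompositions, which may overlap, under a continuity assumption on the local solvers.

Both hypotheses are verified in [9] in two situations. Either $\varphi$ is block-separable and the subspaces are the blocks, as in block coordinate descent [18], or its nonsmoothness is polyhedral and the blocks are split into edge directions [8]. Methods for $p$ linear constraints that update $p+1$ coordinates at a time [19] also rest on polyhedral structure. The recent identity of Park [14] for the contraction factor allows a general $\varphi$, but takes the decomposition as given.

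This leaves open how far a block with a *curved* nonsmooth term, such as a ball constraint, can be split. In this paper we answer that question in terms of the rank $p$ of $\varphi$, the largest number of independent nonsmooth directions at a point. For $1\le p<r<n$, let $m^*(n,r,p)$ be the least $m$ with the following property: every semialgebraic $\varphi$ of rank at most $p$ admits $m$ subspaces of dimension at most $r$ that are compatible with $\mathcal J_0+\varphi$ for all $\mathcal J_0$. We prove

$$\frac{2(n-p)-6\log_2n-7}{r-p}-2\;<\;m^*(n,r,p)\;\le\;\Big\lceil\frac{2(n-p)}{r-p}\Big\rceil. \tag{1}$$

If $r-p$ is even, the upper bound exceeds $m^*$ by at most one.

Generic subspaces achieve the upper bound, and TNNMG then converges without a continuity assumption. The lower bound holds for Euclidean projection onto one fixed set, even if the subspaces are designed for that set. For example, the ball in $\mathbb R^5$ needs exactly seven planes, although three planes span the space. If the subspaces must be chosen before $\varphi$ is known, their number grows to the order $(p+1)(n-p-1)/(r-p)$.

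The lower bounds reduce to the question of whether one subspace meets all the complements $V_k^\perp$. Families for which this is impossible are known as lossless rank condensers or weak subspace designs [7, 10]. For the smallest block size, Fancsali and Sziklai [5] determined their minimal size over algebraically closed fields. Over $\mathbb R$ the intersections in question may fail to be real. There their lower bound is about $3n/2$ for $p=1$, and of order $n\log(p+1)$ for $n\gg p$.

For $p=1$ and $r\in\{2,4,8\}$, a real bound of the strength of (1) can be deduced from the nonimmersion theorem of Davis [3] for projective spaces. Related arguments are used in quantum tomography [11]. To treat all even block sizes we adapt the cobordism method of Astey [1] and Davis to a different obstruction class. The use of Pontryagin classes to force real intersections, which we need for the order $pn/(r-p)$, appears in [4].

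Our results concern compatibility and convergence. We make no claim about convergence rates.

Chapter 2 fixes the setting. Chapter 3 contains the convergence theorem and the counterexample. Chapter 4 constructs small decompositions, and Chapter 5 derives the lower bounds from topological results proved in Chapter 6. An appendix contains a lemma on integer polynomials.

## 2. Nonsmooth functionals of low rank

Throughout, $\mathcal J_0$ is convex and continuously differentiable, and $\varphi$ is proper, convex, and lower semicontinuous. We write $\chi_K$ for the indicator functional of a set $K$, and $N(u)$ for the normal cone of $\operatorname{dom}\varphi$ at $u$. Two linear subspaces are said to *meet* if they share a nonzero vector.

**Definition 2.1.** For $u\in\operatorname{dom}\varphi$ let

$$D(u):=\operatorname{span}\big((\partial\varphi(u)-\partial\varphi(u))\cup N(u)\big).$$

The *rank* of $\varphi$ is $\max_u\dim D(u)$.

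If $\partial\varphi(u)\neq\emptyset$, then $D(u)$ is the $\mathcal V$-space of [12].

**Example 2.1.** Let $K$ be defined by finitely many differentiable convex inequalities with a strictly feasible point. If at most $p$ of them are active at any point of $K$, then $\chi_K$ has rank at most $p$. So does the maximum of $p+1$ differentiable convex functions.

**Definition 2.2.** A family of subspaces $V_1,\dots,V_m$ *resolves* $\varphi$ if no space $D(u)+\mathbb Rg$, with $u\in\operatorname{dom}\varphi$ and $g\in\mathbb R^n$, meets all $V_k^\perp$. It is *$s$-separating* if no $s$-dimensional subspace meets all $V_k^\perp$. For $s\le r<n$, let $\mu_s(n,r)$ be the least size of an $s$-separating family with $\dim V_k\le r$.

Such families span $\mathbb R^n$. A $(p+1)$-separating family resolves every $\varphi$ of rank at most $p$.

A TNNMG step [9, Ch. 3] starts from $w^{\nu,0}=u^\nu\in\operatorname{dom}\mathcal J$ and computes $w^{\nu,k}\in w^{\nu,k-1}+V_k$ for $k=1,\dots,m$. As in [9, Lemma 5.3], we allow all local solvers that satisfy

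$$\mathcal J(w^{\nu,k-1})-\mathcal J(w^{\nu,k})\ge\varepsilon\,\delta_{\nu,k},\qquad \delta_{\nu,k}:=\mathcal J(w^{\nu,k-1})-\min_{w^{\nu,k-1}+V_k}\mathcal J, \tag{2}$$

for a fixed $\varepsilon\in(0,1]$. Next, a Newton correction is computed in a subspace along which $\mathcal J$ is smooth near $w^{\nu,m}$. Projection and damping then produce $u^{\nu+1}$. We use only two properties of this second stage:

- It does not increase the energy.
- If $w^{\nu,m}$ is an extreme point of $\operatorname{dom}\mathcal J$, then the correction space is $\{0\}$, and $u^{\nu+1}=w^{\nu,m}$.

## 3. Global convergence

### 3.1. Resolving decompositions

We state the convergence result blockwise. Let $\mathbb R^n=\prod_{i=1}^M\mathbb R^{n_i}$ and $\varphi(v)=\sum_i\varphi_i(v_i)$, where $M=1$ is allowed.

**Theorem 3.1.** *Suppose that, for each $i$, those $V_k$ that lie in the $i$-th block resolve $\varphi_i$ as subspaces of $\mathbb R^{n_i}$. Then the decomposition is compatible with $\mathcal J$. If moreover $\mathcal J_0$ is strictly convex and $\mathcal J$ is coercive, then TNNMG converges to the minimizer from every $u^0\in\operatorname{dom}\mathcal J$.*

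The proof rests on descent steps that remain valid at nearby points.

**Lemma 3.2.** *Under the first assumption of Theorem 3.1, let $u\in\operatorname{dom}\mathcal J$ not be a minimizer. Then there are $k$, $v\in V_k$, and $\eta>0$ such that $\mathcal J(w+v)\le\mathcal J(w)-\eta$ for all $w\in\operatorname{dom}\mathcal J$ near $u$.*

*Proof.* Since $\partial\mathcal J(u)$ is a product over the blocks, $u$ fails to be minimal in some block $i$. Let $f$ be $\mathcal J$ as a function of this block, with the other blocks frozen. There is a $g$ with

$$\partial f(u_i)\cup N(u_i)\subset E:=D(u_i)+\mathbb Rg,$$

where $N$ and $D$ refer to $\varphi_i$. Choose $V_k$ in this block with $V_k^\perp\cap E=\{0\}$.

Suppose that $(u_i+V_k)\times\{f(u_i)\}$ misses the relative interior of $\operatorname{epi}f$. By separation [16, Thm. 11.2] there is $(\xi,\lambda)\ne0$ with $\xi\in V_k^\perp$ and

$$\langle\xi,z-u_i\rangle\le\lambda\,(t-f(u_i))\qquad\forall (z,t)\in\operatorname{epi}f.$$

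Here $\lambda\ge0$, and $\xi\ne0$ because $u_i$ does not minimize $f$. If $\lambda>0$ then $\xi/\lambda\in\partial f(u_i)$, and if $\lambda=0$ then $\xi\in N(u_i)$. In both cases $\xi\in E$, a contradiction.

Hence there is $v\in V_k$ with $u_i+v\in\operatorname{ri}\operatorname{dom}\varphi_i$ and $f(u_i+v)<f(u_i)$. Let $w\to u$ in $\operatorname{dom}\mathcal J$. Then $w_i+v$ stays in the affine hull of $\operatorname{dom}\varphi_i$, so $\varphi_i(w_i+v)\to\varphi_i(u_i+v)$. Lower semicontinuity of $\varphi_i$ gives

$$\liminf_{w\to u}\big(\mathcal J(w)-\mathcal J(w+v)\big)\ge\mathcal J(u)-\mathcal J(u+v)>0.\qquad\square$$

*Proof of Theorem 3.1.* Compatibility is the case $w=u$ of the lemma.

By coercivity the iterates are bounded and their energies converge. Thus (2) gives $\delta_{\nu,k}\to0$. With $w=w^{\nu,k-1}$ and $w'=w^{\nu,k}$, monotonicity and the convexity of $\varphi$ yield

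$$\delta_{\nu,k}\ge\mathcal J(w)-\mathcal J\big(\tfrac{w+w'}2\big)\ge\tfrac12\mathcal J_0(w)+\tfrac12\mathcal J_0(w')-\mathcal J_0\big(\tfrac{w+w'}2\big).$$

By strict convexity and compactness, $w^{\nu,k}-w^{\nu,k-1}\to0$.

If a subsequence of $(u^\nu)$ tends to $u$, then $u\in\operatorname{dom}\mathcal J$, and the corresponding $w^{\nu,k}$ all tend to $u$. Since $\delta_{\nu,k}\to0$, the conclusion of Lemma 3.2 cannot hold at $u$. So $u$ is the unique minimizer. $\square$

### 3.2. A compatible decomposition without convergence

Exact subspace minimization can be discontinuous, see [8]. We show that this can cause jamming, a phenomenon known from feasible direction methods [20], even if the decomposition is compatible for every smooth part. Let

$$K:=\{(x,y,z)\mid y,z\ge0,\ x^4\le yz\},$$

$$V_1:=\operatorname{span}\{e_1,e_2+e_3\},\qquad V_2:=\operatorname{span}\{e_1,e_3\},\qquad V_3:=\mathbb Re_2.$$

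The set $K$ is closed, and it is convex because $(yz)^{1/4}$ is concave.

**Theorem 3.3.** *This decomposition is compatible with $\mathcal J_0+\chi_K$ for every $\mathcal J_0$. For*

$$\mathcal J_0=\tfrac12(x-y+1)^2+\tfrac12y^2+\tfrac12(z+1)^2,$$

*TNNMG with exact local solvers converges to the non-stationary point $(0,1,0)$ from every $u^0\in K$ with $y-z>1$ and $\mathcal J(u^0)\le5/2$.*

*Proof.* Let $u=(x,y,z)$ be stationary and $g=\nabla\mathcal J_0(u)$. If $u$ is an interior point, then $g=0$.

Let $u$ be a boundary point with $x\ne0$. The outer normal $\xi=(4x^3,-z,-y)$ has $\xi_1\ne0$. Stationarity in $V_1$ and $V_2$ gives $\lambda_1,\lambda_2\ge0$ with $g+\lambda_k\xi\perp V_k$. Both planes contain $e_1$, so $\lambda_1=\lambda_2$. Hence $g=-\lambda_1\xi$, and $u$ is a minimizer.

Let $x=0$. Then $u+(\pm t,t^2,t^2)\in K\cap(u+V_1)$, and $t\to0$ gives $g_1=0$. The directions $e_2$ and $e_3$ give $g_2,g_3\ge0$ and $g_2y=g_3z=0$. Thus $u$ minimizes $\mathcal J_0$ on $\mathbb R\times[0,\infty)^2\supset K$. This proves compatibility.

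Now consider the given $\mathcal J_0$. The energy bound keeps $y\le2$ for all intermediate iterates. Suppose that a sweep starts with $y-z>1$. The step in $V_1$ preserves $y-z$, so it ends with $y>1$. The step in $V_2$ keeps $y$ and ends at the solution of

$$z=x^4/y,\qquad x+4x^3(z+1)/y=y-1. \tag{3}$$

Hence $0<x<y-1\le1$ and $z<x$, so that again $y-z>1$.

The step in $V_3$ does nothing, since decreasing $y$ is infeasible and $\partial_y\mathcal J_0=2y-x-1>0$. The point reached is extreme in $K$, because $x^4/y$ has a positive definite Hessian for $x,y>0$. So the Newton correction vanishes. By induction, all $u^\nu$ with $\nu\ge1$ satisfy (3) and $y>1$.

An accumulation point $u$ therefore satisfies (3) and $\mathcal J(u)\ge1>3/4=\mathcal J(0,\frac12,0)$. Suppose that $x\ne0$. By the first part of the proof, $u$ is not minimal in $u+V_1$ or not minimal in $u+V_2$. Both planes contain interior points of $K$, so one contains an interior point of lower energy. Then the conclusion of Lemma 3.2 holds at $u$, which is impossible as in the proof of Theorem 3.1.

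Thus $x=0$, and (3) gives $u=(0,1,0)$. This point is not stationary, because $(0,\frac12,0)\in u+V_3$. $\square$

The admissible initial iterates include an open set. All assumptions of [9, Thm. 4.1] except the continuity assumption on the local solvers hold here, so that assumption cannot be dropped.

## 4. Construction of small decompositions

Our first construction is a dimension count. It uses standard facts on semialgebraic sets [2].

**Theorem 4.1.** *Let $\varphi$ be semialgebraic of rank at most $p$, let $p<r<n$, and let $m\ge2(n-p)/(r-p)$. Then, for almost all $(\Lambda_1,\dots,\Lambda_m)\in(\mathbb R^{r\times n})^m$, the row spaces $V_k$ of the matrices $\Lambda_k$ resolve $\varphi$.*

*Proof.* For $0\le j\le p$, the set $S_j=\{u\mid\dim D(u)=j\}$ and the map $u\mapsto D(u)$ on it are semialgebraic. Partition $S_j$ into finitely many $C^1$ manifolds on which $\varphi$ is $C^1$. Let $c$ be a $C^1$ curve in one of them, with $c(0)=u$.

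For $\xi\in\partial\varphi(u)$, the function $\varphi(c(t))-\langle\xi,c(t)\rangle$ is minimal at $t=0$. So $\langle\xi,c'(0)\rangle$ does not depend on $\xi$. Similarly, $c'(0)\perp N(u)$. Hence $c'(0)\perp D(u)$, and $\dim S_j\le n-j$.

It suffices to test the spaces $E=D(u)\oplus\ell$, where $\ell$ is a line in $D(u)^\perp$. The pairs $(u,\ell)$ with $u\in S_j$ form a semialgebraic set of dimension at most $2(n-j)-1$. For a fixed pair, the tuples for which no $\Lambda_k$ is injective on $E$ have codimension $m(r-j)$. Since $(n-j)/(r-j)$ increases with $j$, this codimension is at least $2(n-j)$. The union over all pairs therefore has positive codimension. $\square$

The second construction is explicit. It is the Wronskian construction of Guruswami and Kopparty [10], and we recall its proof. Identify $\mathbb R^n$ with the polynomials in $\tau$ of degree less than $n$. Let $Z_t^r$ be the subspace of multiples of $(\tau-t)^r$, which has codimension $r$.

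**Lemma 4.2.** *A subspace $E$ of dimension $s\le r$ meets $Z_t^r$ for at most $s(n-s)/(r-s+1)$ values of $t$. Consequently,*

$$\mu_s(n,r)\le\Big\lfloor\frac{s(n-s)}{r-s+1}\Big\rfloor+1.$$

*Proof.* The Wronskian of a basis of $E$ is a nonzero polynomial, determined by $E$ up to a constant factor. A basis with distinct degrees shows that its degree is at most $s(n-s)$. If $E$ meets $Z^r_t$, it vanishes at $t$ to order at least $r-s+1$. For the last claim take $V_k=(Z^r_k)^\perp$. $\square$

## 5. Lower bounds

### 5.1. Separating families

The following lemma turns a subspace that meets all complements into a problem on which the method stalls.

**Lemma 5.1.** *Let $\varphi=\chi_K$, let $u$ be an extreme point of $K$, and let $\gamma\notin D(u)$. Suppose that each $V_k^\perp$ contains a vector $z_k\in\gamma+D(u)$. Then there is $b\in\mathbb R^n$ such that, for*

$$\mathcal J(v)=\tfrac12\|v-b\|^2+\chi_K(v), \tag{4}$$

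*the point $u$ is stationary and is a fixed point of TNNMG, but is not the minimizer.*

*Proof.* Let $\xi$ be a relative interior point of $N(u)$, whose span is $D(u)$. For large $t$ we have $z_k-\gamma+t\xi\in N(u)$ for all $k$. Put $b=u-\gamma+t\xi$. Then $\partial\mathcal J(u)=\gamma-t\xi+N(u)$ contains every $z_k$, but not $0$.

So $u$ is the unique minimizer on each $u+V_k$, and is not the global one. The smoother cannot leave $u$, and the Newton correction vanishes at extreme points. $\square$

We combine this with the following bounds.

**Theorem 5.2.** *Let $2\le s\le r<n$.*

1. *Every $s$-separating family of proper subspaces satisfies $\sum_k\dim V_k\ge sn$.*
2. *If $r$ is odd, then $\mu_2(n,r)\ge2\lceil\frac{n-1}{r-1}\rceil-1$. If $n-1$ is a power of two, then $\mu_2(n,2)=2n-3$.*
3. *For every $r$ we have $\mu_2(n,r)>\frac{2n-6\log_2n-9}{r-1}-2$.*
4. *We have $\mu_s(n,r)\ge\frac{s(n-s)}{7(r-s+1)}$.*

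*Proof of part 1.* Put $c_k=(1,k,\dots,k^{s-1})\in\mathbb R^s$. Any $s$ of these vectors are linearly independent. If $\sum_k\dim V_k<sn$, there is a linear map $T\neq0$ from $\mathbb R^s$ to $\mathbb R^n$ with $Tc_k\in V_k^\perp$ for all $k$.

At most $s-\operatorname{rank}T$ of the $c_k$ lie in $\ker T$. For each of them, add a nonzero vector of $V_k^\perp$ to the range of $T$. This gives a subspace of dimension at most $s$ that meets every $V_k^\perp$. $\square$

Parts 2–4 are proved in Chapter 6.

### 5.2. Decompositions adapted to one constraint

**Theorem 5.3.** *Let $1\le p\le n-2$. There is a set $K\subset\mathbb R^n$, the intersection of the unit ball with finitely many half-spaces, such that $\chi_K$ has rank $p$ and the following holds. If $p<r<n$ and a decomposition consists of*

$$m<\mu_2(n-p+1,\,r-p+1)$$

*subspaces of dimension at most $r$, then some functional (4) has a stationary point that is a fixed point of TNNMG and is not the minimizer. For $p=1$, the set $K$ is the unit ball.*

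*Proof.* We give $K$ so many spherical ridges that one of them is transversal to all the subspaces.

Let first $c:=p-1\ge1$. For $i=1,\dots,2n^3$ put $B_i=Z_i^{n-c}$. These spaces have dimension $c$. They contain pairwise distinct unit vectors $f_i$, namely multiples of $(\tau-i)^{n-1}$. For small $\delta>0$ choose a basis $a_{i1},\dots,a_{ic}$ of $B_i$ consisting of unit vectors within distance $\delta$ of $f_i$. Set

$$K:=\{v\mid\|v\|\le1,\ \langle a_{ij},v-(1-\delta)f_i\rangle\le0\ \text{ for all }i,j\}.$$

As $\delta\to0$, the part of the ball where a constraint with first index $i$ is active or violated shrinks to $f_i$. Fix $\delta$ so small that these parts are disjoint for different $i$ and do not contain $0$. Then $0$ is strictly feasible, and at most $p$ constraints are active at any point. Moreover, $K$ contains the spheres

$$\Sigma_i:=\{v\in(1-\delta)f_i+B_i^\perp\mid\|v\|=1\}.$$

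Every $u\in\Sigma_i$ is an extreme point of $K$, and $D(u)=B_i+\mathbb Ru$ has dimension $p$.

Now let a decomposition be given. We may enlarge each $V_k$ to dimension $r$. By Lemma 4.2 we have $m<2n$. Each $V_k^\perp$ lies in a space of dimension $n-c$, so by the same lemma it meets at most $c(n-c)\le n^2$ of the $B_i$. Hence some $B=B_i$ meets none of the $V_k^\perp$. Write $\Sigma=\Sigma_i$. If $p=1$, take instead $B=\{0\}$ and let $\Sigma$ be the unit sphere.

The space $A=B^\perp$ has dimension $n-p+1$, and each $V_k\cap A$ has dimension $r-p+1$. The orthogonal complement of $V_k\cap A$ in $A$ is $\Pi V_k^\perp$, where $\Pi$ is the orthogonal projection onto $A$. By the bound on $m$, some plane $E\subset A$ contains nonzero vectors $\Pi z_k$ with $z_k\in V_k^\perp$ for all $k$.

Choose a basis $\xi,\gamma$ of $E$ such that $\xi$ is parallel to none of the $\Pi z_k$. Choose $u\in\Sigma$ with $\Pi u$ parallel to $\xi$. Then $D(u)=B+\mathbb R\xi$ does not contain $\gamma$, and a multiple of each $z_k$ lies in $\gamma+D(u)$. Lemma 5.1 applies. $\square$

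Combining Theorems 3.1, 4.1, 5.2, and 5.3 gives the main result.

**Corollary 5.4.** *For $1\le p<r<n$ the bounds (1) hold. If $r-p$ is even, then*

$$2\Big\lceil\frac{n-p}{r-p}\Big\rceil-1\le m^*(n,r,p)\le\Big\lceil\frac{2(n-p)}{r-p}\Big\rceil.$$

**Example 5.1.** For the unit ball, the least number of planes that is compatible for all $\mathcal J_0$ equals $\mu_2(n,2)$. For $n=3,4,5$ this number is $3,4,7$. The first and last values come from Theorem 5.2(2).

For $n=4$, part 1 of that theorem gives the lower bound. For the upper bound, take as complements the planes $\{x=0\}$, $\{y=0\}$, $\{y=x\}$, and $\{y=Rx\}$ in $\mathbb R^2\times\mathbb R^2$, where $R$ is a quarter turn. A plane that meets all four would yield a real eigenvector of $R$. So the count $2n-3$ of Lemma 4.2 is not always optimal over $\mathbb R$, and lower bounds cannot be obtained by counting parameters.

### 5.3. Decompositions for all functionals of a given rank

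**Theorem 5.5.** *Let $1\le p<n$. For a decomposition of $\mathbb R^n$ the following are equivalent.*

1. *It is $(p+1)$-separating.*
2. *It is compatible with every $\mathcal J_0+\varphi$ where $\varphi$ has rank at most $p$.*
3. *TNNMG converges globally to the minimizer for all such functionals that are coercive and have a strictly convex $\mathcal J_0$.*

*For $p<r<n$, the least number of subspaces of dimension at most $r$ with these properties lies between $Q/7$ and $Q+1$, where $Q=(p+1)(n-p-1)/(r-p)$.*

*Proof.* By Theorem 3.1, statement 1 implies the other two.

Conversely, let a space $E$ of dimension $p+1$ contain nonzero vectors $z_k\in V_k^\perp$ for all $k$. Choose a hyperplane of $E$ that contains none of them, with basis $\xi_1,\dots,\xi_p$. The intersection $K$ of the balls $\|v+\xi_j\|\le\|\xi_j\|$ has interior points, so $\chi_K$ has rank at most $p$. The origin is an extreme point, and $D(0)$ is the chosen hyperplane. By Lemma 5.1, statements 2 and 3 fail.

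The bounds follow from Lemma 4.2 and Theorem 5.2(4). $\square$

## 6. Topological obstructions

Let $\Lambda_k:\mathbb R^n\to\mathbb R^r$ be linear maps with kernels $V_k^\perp$. We use a standard principle, valid in every multiplicative cohomology theory. If finitely many open sets cover a space, and for each of them we are given a class that vanishes on it, then the product of these classes is zero. The same holds for classes relative to open subsets.

For a $2$-separating family, let $L_1,L_2$ be the tautological line bundles on $\mathbb{RP}^{n-1}\times\mathbb{RP}^{n-1}$. Let $U_0$ be the set where the two lines are not orthogonal. There we have $L_1\cong L_2$. For $k\ge1$ let $U_k$ be the set where

$$L_1\oplus L_2\to\mathbb R^r,\qquad(v_1,v_2)\mapsto\Lambda_k(v_1+v_2)$$

is injective. The open sets $U_0,\dots,U_m$ cover the product. In Sections 6.1 and 6.2 we write $q=r-1$.

### 6.1. Odd block sizes

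*Proof of Theorem 5.2(2).* The mod 2 cohomology of the product is $\mathbb F_2[x,y]/(x^n,y^n)$, with $x=w_1(L_1)$ and $y=w_1(L_2)$. On $U_0$ we have $x+y=0$. On $U_k$ the bundle $L_1\oplus L_2$ has a complement of rank $q-1$ in a trivial bundle. Hence the part of degree $q$ of $(1+x)^{-1}(1+y)^{-1}$ vanishes there. This part is $H=\sum_{i=0}^qx^iy^{q-i}$, and we obtain

$$(x+y)H^m=0. \tag{5}$$

Let $q$ be even, and suppose that the claimed bound fails. After repeating subspaces we may assume $m=2\lfloor(n-2)/q\rfloor$. Put $a=mq/2$. This is an even number with $a\le n-2$.

Over $\mathbb Z$, the coefficients of $H^m$ are symmetric and have the odd sum $(q+1)^m$. So the coefficient of $x^ay^a$ is odd. Modulo 2, $H^m$ is a square and contains only even exponents. Thus the left side of (5) contains the nonzero monomial $x^{a+1}y^a$, a contradiction.

If $r=2$, $n-1$ is a power of two, and $m=2n-4$, then the left side of (5) is $(x+y)^{2n-3}$. All its binomial coefficients are odd, so it contains $x^{n-1}y^{n-2}\neq0$. Hence $\mu_2(n,2)\ge2n-3$, and Lemma 4.2 gives equality. $\square$

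### 6.2. Even block sizes

For even $r$, relation (5) can lose a constant factor. We therefore use complex cobordism $MU^*$. We need Thom isomorphisms and Gysin sequences for complex vector bundles. We also need Quillen's theorem [15]: the formal group law that describes the Euler class of a tensor product of complex line bundles is the universal one. Its doubling series is denoted by $[2](z)$.

*Proof of Theorem 5.2(3).* For odd $r$ the claim follows from part 2. Let $r=2\rho$, and put $n_0=\lfloor n/2\rfloor$ and $\lambda=\lfloor\log_2n\rfloor$. Suppose that the bound fails. After repeating one subspace if necessary, $m$ is even and

$$mq\le2n-6\lambda-r-8. \tag{6}$$

Restrict the bundles and the cover to $B=\mathbb{RP}^{2n_0-1}\times\mathbb{RP}^{2n_0-1}$. Let $X,Y\in MU^2(B)$ be the Euler classes of $L_1\otimes\mathbb C$ and $L_2\otimes\mathbb C$. Define the integer polynomials

$$h:=\sum_{i=0}^{\rho-1}X^iY^{\rho-1-i},\qquad F:=(X-Y)^{m/2+1}h^m.$$

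*Step 1: $F$ vanishes in $MU^*(B)$.* Let $P\to B$ be the bundle of lines $\ell\subset L_1\oplus L_2$. It has the sections $\sigma_0$ and $\sigma_\infty$ given by $\ell=L_1$ and $\ell=L_2$. Let $Z$ be the Euler class of $\ell\otimes\mathbb C$.

Away from $\sigma_\infty$ we have $\ell\cong L_1$, and away from $\sigma_0$ we have $\ell\cong L_2$. Thus $(Z-X)(Z-Y)=0$. With $\theta:=Z-Y$ this gives

$$h\theta=Z^\rho-Y^\rho.$$

Over $U_k$, $k\ge1$, the line $\ell$ injects into $\mathbb R^r$. So $\operatorname{Hom}(\ell,\mathbb R^r)\cong(\ell\otimes\mathbb C)^{\oplus\rho}$ has a section without zeros, and $Z^\rho=0$ there. Restriction to $\sigma_\infty$ gives $Y^\rho=0$ on $U_k$. Hence $h\theta$ vanishes over $U_k$.

The space $P$ is the fiberwise one-point compactification of $L=\operatorname{Hom}(L_1,L_2)$, with zero section $\sigma_0$. Since $\sigma_\infty$ is a section, $MU^*(L,L\setminus0)$ is identified with the kernel of $\sigma_\infty^*$. The same holds over every open subset of $B$. We may therefore regard $\theta$ as an element of $MU^2(L,L\setminus0)$, and $h\theta$ still vanishes over each $U_k$, $k\ge1$.

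Let $\theta_k$ be the pullback of $\theta$ along the $k$-th projection $L^{\oplus m}\to L$. Since $X-Y$ vanishes on $U_0$, the covering principle gives

$$(X-Y)\,h^m\,\theta_1\cdots\theta_m=0\quad\text{in }MU^*(L^{\oplus m},L^{\oplus m}\setminus0).$$

The bundle $L\oplus L=L\otimes\mathbb C$ is complex. So $\theta_1\theta_2$ is its Thom class multiplied by some $c\in MU^2(B)$. Grouping the factors in pairs, the Thom isomorphism yields

$$(X-Y)\,h^mc^{m/2}=0.$$

Restricting $\theta_1\theta_2$ to the zero section gives $(X-Y)^2=c\,e(L\otimes\mathbb C)$. The Euler class $e(L\otimes\mathbb C)$ is the formal difference of $Y$ and $X$, which is a unit multiple of $X-Y$. Hence $c(X-Y)$ is a unit multiple of $(X-Y)^2$. Using this $m/2$ times proves $F=0$.

*Step 2: A polynomial identity.* The space $\mathbb{RP}^{2n_0-1}$ is the circle bundle of the square of the tautological bundle over $\mathbb{CP}^{n_0-1}$. Its Gysin sequence shows that the even part of $MU^*(\mathbb{RP}^{2n_0-1})$ is $MU^*[Y]/(Y^{n_0},[2](Y))$. By the Gysin sequence of $B\to\mathbb{CP}^{n_0-1}\times\mathbb{RP}^{2n_0-1}$, Step 1 then implies

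$$F\in\big(X^{n_0},\,Y^{n_0},\,[2](X),\,[2](Y)\big)\subset MU^*[[X,Y]].$$

By universality this holds for every formal group law. We use that of the curve $y^2+\alpha xy+\beta y=x^3$ over $\mathbb Z[\alpha,\beta]$, which is familiar in topology [13]. By [17, IV.1], its formal inverse is $-z/v$, where

$$v=1-\alpha z-\beta w,\qquad wv=z^3,$$

and $w=z^3+\cdots$ is a power series over $\mathbb Z[\alpha,\beta]$. So $[2](z)$ is a unit multiple of $z+z/v$, and hence of $z(1+v)$. Moreover,

$$(1+v)(1+\beta w)=2-\alpha z+\beta z^3=:g(z),$$

and $1+\beta w$ is a unit. It follows that

$$F\in\big(X^{n_0},Y^{n_0},g(X),g(Y)\big)\subset\mathbb Z[\alpha,\beta,X,Y].$$

Put $\Delta=XY(X+Y)$ and substitute

$$\alpha=2(X^2+XY+Y^2)/\Delta,\qquad\beta=2/\Delta.$$

Then $g(X)=g(Y)=0$. So $F=X^{n_0}F_1+Y^{n_0}F_2$ with $F_1,F_2\in\mathbb Z[X,Y,2/\Delta]$. Modulo $2^{\lambda+1}\mathbb Z[X,Y,1/\Delta]$, both $\Delta^\lambda F_1$ and $\Delta^\lambda F_2$ are polynomials. Since $\Delta$ is primitive, Gauß's lemma gives

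$$\Delta^\lambda F\in\big(X^{n_0},Y^{n_0},2^{\lambda+1}\big)\subset\mathbb Z[X,Y]. \tag{7}$$

*Step 3: The middle coefficients.* We have $\Delta^\lambda F=\sum_iG_iX^{d-i+\lambda}Y^{i+\lambda}$, where

$$G(t)=\sum_{i=0}^dG_it^i=(1+t)^\lambda(1-t)^{m/2+1}\Big(\frac{1-t^\rho}{1-t}\Big)^m.$$

By (6), its degree satisfies

$$d=\lambda+1+mq/2\le n-2\lambda-\rho-3<2^{\lambda+1}.$$

By (7), $2^{\lambda+1}$ divides $G_i$ whenever $d+\lambda-n_0<i<n_0-\lambda$. This interval contains $2n_0-2\lambda-d-1\ge\rho+1$ integers. It is symmetric about $d/2$, and it does not contain $0$ because $G_0=1$. So these integers lie in $\{1,\dots,d-1\}$.

On the other hand, with $S=(1+t)(1-t^\rho)$, the function $R=SG'/G$ is an integer polynomial of degree at most $\rho$. Also $G_d=\pm1$. This contradicts Lemma A.1. $\square$

### 6.3. Higher rank

*Proof of Theorem 5.2(4).* Put $q=r-s+1$. If $n-s\le7q$, the claim follows from part 1, which gives $m\ge s$. Otherwise set

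$$a=\lfloor s/2\rfloor\ge s/3,\qquad b=\lfloor(n-s)/2\rfloor\ge\tfrac37(n-s),\qquad j=\lceil q/2\rceil\le q\le b.$$

Consider the Grassmannian of $2a$-planes in $\mathbb R^{2a+2b}\subset\mathbb R^n$. If $s$ is odd, add to each plane a fixed line orthogonal to $\mathbb R^{2a+2b}$. This gives a bundle $E$ of $s$-planes in $\mathbb R^n$.

The rational cohomology ring of this Grassmannian is

$$\mathbb Q[\mathsf p_1,\dots,\mathsf p_a,\bar{\mathsf p}_1,\dots,\bar{\mathsf p}_b]\big/(\mathsf p\,\bar{\mathsf p}=1),$$

where $\mathsf p$ and $\bar{\mathsf p}$ are the total Pontryagin classes of the tautological bundle and its complement [6]. Up to doubling of degrees, this is the cohomology ring of the Grassmannian of $a$-planes in $\mathbb C^{a+b}$. The class $\bar{\mathsf p}_j$ corresponds to the $j$-th special Schubert class. By Pieri's rule, $\bar{\mathsf p}_j^{\,m}\neq0$ whenever $mj\le ab$. Indeed, filling an $a\times b$ rectangle row by row, $j\le b$ boxes at a time, adds a horizontal strip in each step.

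The open sets on which $\Lambda_k|_E$ is injective cover the Grassmannian. On each of them $E$ has a complement of rank $r-s<2j$ in a trivial bundle, so $\bar{\mathsf p}_j$ vanishes there. Hence $\bar{\mathsf p}_j^{\,m}=0$, and

$$m>\frac{ab}{j}\ge\frac{s(n-s)}{7q}.\qquad\square$$

## Appendix A. Divisibility of consecutive coefficients

**Lemma A.1.** *Let $G=\sum_{i=0}^dG_it^i\in\mathbb Z[t]$ with $G_0=1$ and $G_d$ odd. Suppose that $SG'=RG$, where $R,S\in\mathbb Z[t]$, $S(0)=1$, $\deg S\le\rho+1$, and $\deg R\le\rho$. If $d<2^{\lambda+1}$, then no $\rho+1$ consecutive coefficients among $G_1,\dots,G_d$ are all divisible by $2^{\lambda+1}$.*

*Proof.* Suppose that $G_l,\dots,G_{l+\rho}$ are. Let $G_-$ consist of the terms of $G$ of degree less than $l$, and $G_+$ of those of degree greater than $l+\rho$. Put $\mathcal Lf=Sf'-Rf$. Then

$$\mathcal LG_-+\mathcal LG_+\equiv\mathcal LG=0\pmod{2^{\lambda+1}}.$$

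The first summand has degree less than $l+\rho$, and the second is divisible by $t^{l+\rho}$. Hence $\mathcal LG_-\equiv0$.

The series $S$ and $G$ are units in $\mathbb Z[[t]]$, and $(G_-/G)'=\mathcal LG_-/(SG)$. Writing $G_-/G=1+\sum_{i\ge1}c_it^i$, we find that $2^{\lambda+1}$ divides $ic_i$ for all $i$. Thus $c_1,\dots,c_d$ are even, and $G_-\equiv G$ modulo $(2,t^{d+1})$. This is impossible, because $\deg G_-<d$ and $G_d$ is odd. $\square$
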